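# Root-Exponential Convergence of Sonine Approximations With Application to Multicomponent Transport

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We investigate how fast the transport linear systems of kinetic theory approach the exact transport coefficients as the number $N$ of Sonine polynomials increases. We consider monatomic mixtures whose collision kernels satisfy a two-sided bound of power type, which holds for hard spheres, inverse power potentials, and Lennard-Jones potentials. The relative error is then at most $Ce^{-c\sqrt N}$. The constants depend on the kernel bounds and on the largest mass ratio, but not on the number of species or on the composition. For cutoff hard potentials with bounded angular part, we obtain an explicit exponent from the first imaginary zero of the collision frequencies. For hard spheres, we prove that this exponent is exact for the viscosity and thermal conductivity of a simple gas, where the error is $\exp[-(6.0079\ldots+o(1))\sqrt N]$, and for tracer diffusion at every mass ratio. As an application, we obtain a projected iterative algorithm with an a priori error bound relative to the exact coefficients.

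## 1. INTRODUCTION

### 1.1. Transport Linear Systems

The transport coefficients of a dilute gas mixture are defined by integral equations involving the linearized Boltzmann operator. In practice these equations are projected on $N$ Sonine polynomials per species [5, 6]. This gives a constrained system and an approximate coefficient,

$$G\alpha=\beta,\qquad \alpha\in\mathscr C,\qquad \mu_N=\alpha\cdot\beta, \tag{1.1}$$

where $G$ is symmetric positive semidefinite. Ern and Giovangigli [8, 9] expanded $\mu_N$ in a convergent series whose partial sums preserve symmetry, positivity, and mass conservation. Their results concern a fixed system (1.1), and they leave open how far a partial sum is from the exact coefficient $\mu$.

The main difficulty is the truncation error $\mu-\mu_N$. Its convergence to zero is classical [5, 6]. For hard spheres, accurate values of $\mu$ have been obtained from differential equations [20] and from expansions of order 150 [17]. Convergence is observed to be fast for a simple gas and slow for a light species in a heavy one [6, 18]. Karlin [13] has recently described the essential spectrum and the matrix tails of the untruncated hard-sphere operator. However, we are not aware of any proved convergence rate of the kind observed.

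In this paper, we show that $\mu-\mu_N\le Ce^{-c\sqrt N}\mu$ for all monatomic mixtures satisfying assumption (H) below, uniformly in the composition and in the number of species when the masses and kernel bounds stay in a fixed range. Neither smoothness of the kernels nor angular cutoff is assumed. We also show that $\sqrt N$ cannot be improved, by finding the exact exponent in three hard-sphere problems.

The upper bounds come from Galilean invariance. Giving the background Maxwellians a complex velocity defines an entire family of operators, to which we apply the analytic deformation method of Aguilar and Combes [1]. In the cutoff case, this family stays invertible until a collision frequency vanishes. The lower bounds come from linear algebra: the three hard-sphere matrices turn out to be Stieltjes matrices [3] at every order, so that a maximum principle applies.

We estimate the collision forms in Section 2 and establish the convergence rates in Section 3. In Section 4, we verify (H) for the usual potentials and study projected iterative algorithms.

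### 1.2. Notation and Preliminaries

There are $n\ge1$ species, with mole fractions $X_k>0$, $\sum_kX_k=1$, and masses $1\le m_k\le\bar m$. We take $k_BT=1$ and $\mathcal M_k(v)=(m_k/2\pi)^{3/2}e^{-m_k|v|^2/2}$. For families $f=(f_k)$ and $h=(h_k)$ we set

$$\langle f,h\rangle=\sum_kX_k\int f_kh_k\mathcal M_k\,dv,\qquad \|f\|^2=\langle f,\bar f\rangle .$$

The same notation, without the sum and the weights $X_k$, is used for a single function. All pairings are bilinear, and for a form $Q$ we write $Q(f)=Q(f,\bar f)$. We also write $(f\otimes h)(v,v_*)=f(v)h(v_*)$ and $f\oplus h=f\otimes1+1\otimes h$.

For a pair of species $(k,l)$, let $v=V+c_1g$ and $v_*=V-c_2g$, where $c_1=1-c_2=m_l/(m_k+m_l)$. A collision preserves $V$ and replaces $g$ by $|g|\sigma$ at the rate $B_{kl}(|g|,\chi)\,d\sigma$. Here $\chi$ is the angle between $g$ and $\sigma$, and $B_{kl}=B_{lk}\ge0$. We denote postcollisional values by primes and set $d\pi=B_{kl}\mathcal M_k(v)\mathcal M_l(v_*)\,d\sigma\,dv\,dv_*$. By the Funk–Hecke formula,

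$$\mathcal E_{kl}(F,\tilde F):=\tfrac12\int(F-F')(\tilde F-\tilde F')\,d\pi=\sum_{\ell\ge1}\int\lambda^{kl}_\ell(|g|)\,F_\ell\tilde F_\ell\,\mathcal M_k\mathcal M_l\,dv\,dv_* . \tag{1.2}$$

Here $F_\ell$ is the spherical harmonic component of degree $\ell$ in the direction of $g$, at fixed $V$ and $|g|$, and $\lambda_\ell^{kl}=\int B_{kl}\,[1-P_\ell(\cos\chi)]\,d\sigma$. We make the following assumption.

**(H)** There are finitely many pairs $(\gamma_i,s_i)$, with $|\gamma_i|<3$ and $0\le s_i\le1$, and a constant $C_0$ such that, for all $k,l$, all $\ell\geq 1$, and all $g\ne0$,

$$C_0^{-1}\lambda_\ell^{kl}(|g|)\le\sum_i|g|^{\gamma_i}\ell^{2s_i}\le C_0\,\lambda_\ell^{kl}(|g|).$$

A constant is called *uniform* if it depends only on $C_0$, the pairs $(\gamma_i,s_i)$, and $\bar m$.

The linearized collision operator has the form

$$Q(f,h)=\tfrac12\sum_{k,l}X_kX_l\,\mathcal E_{kl}(f_k\oplus f_l,h_k\oplus h_l)=\sum_{k,l}X_kX_l\,\mathcal E_{kl}(f_k\oplus f_l,h_k\otimes1).$$

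It vanishes on the space $\mathcal N$ of collisional invariants $f_k=a_k+m_kb\cdot v+cm_k|v|^2$.

Let either $d=1$ and $Y=v_1$, or $d=2$ and $Y=v_1v_2$. A *right member* is a nonzero real family $\psi\perp\mathcal N$ whose components are $Y(v)$ times affine functions of $|v|^2$. The associated transport coefficient is

$$\mu=\langle\psi,f\rangle,\qquad\text{where } Q(f,\cdot)=\langle\psi,\cdot\rangle,\quad f\perp\mathcal N. \tag{1.3}$$

Up to normalization, $\psi_k=m_kv_1v_2$ gives the shear viscosity and $\psi_k=(m_k|v|^2-5)v_1$ the partial thermal conductivity. The choice $\psi_k=x_kv_1/X_k$ with $\sum_kx_k=0$ gives the quadratic form of the diffusion matrix. Thermal diffusion follows by polarization.

Let $\mathcal V_N$ be the space whose $k$th components are spanned by $Y(v)L_p^{(d+1/2)}(m_k|v|^2/2)$, $0\le p<N$. The system (1.1) is the Galerkin approximation of (1.3) in this basis, and $\mathscr C$ represents the constraint $f\perp\mathcal N$. Therefore

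$$\mu-\mu_N=\min_{h\in\mathcal V_N}Q(f-h). \tag{1.4}$$

## 2. COLLISION FORMS

For a simple gas, the coercivity estimates of this section are known [2, 11], and our norms are those of [15]. Spectral gaps for cutoff mixtures are obtained in [7, 4]. We give direct proofs because we need unequal masses, exponential factors, and uniform constants.

### 2.1. Upper Bounds

For a species of mass $m$, define

$$\mathcal L=-m^{-1}\Delta+v\cdot\nabla,\qquad \Omega=v\wedge\nabla,\qquad A=1+\mathcal L-\Omega\cdot\Omega,$$

$$\rho=(1+m|v|^2)^{\gamma/4},\qquad |f|_{\gamma,s}=\|A^{s/2}\rho f\|.$$

In the variable $\sqrt m\,v$, these norms do not depend on $m$. The operators $\mathcal L$ and $-\Omega\cdot\Omega$ have joint polynomial eigenspaces, with eigenvalues $p$ (the Hermite degree) and $\ell(\ell+1)$. On such a space, $v_i$ and $\partial_i$ have norm $O(\sqrt{1+p})$ and change $p$ and $\ell$ by one. The operator $\Omega_i$ preserves the space and has norm at most $\ell$. Hence

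$$\|Z\varphi\|\le C\|A^{1/2}\varphi\|,\qquad \|ZZ'\varphi\|\le C\|A\varphi\|,\qquad Z,Z'\in\{1,v_i,\partial_i,\Omega_i\}. \tag{2.1}$$

Consider two masses $m,m_*\in[1,\bar m]$, and let $\mathcal E^{\gamma,s}$ be the form (1.2) with $\lambda_\ell=|g|^\gamma[\ell(\ell+1)]^s$. The spherical Laplacian in $g$, with eigenvalues $\ell(\ell+1)$, is

$$\Lambda=-J\cdot J,\qquad J=g\wedge(c_1\nabla_v-c_2\nabla_{v_*}).$$

**LEMMA 2.1.** *Let $\gamma>-3$, $0\le s\le2$, and $e_a(v)=e^{a\cdot v}$ with $a\in\mathbb C^3$, $|a|\le R$. Then $\mathcal E^{\gamma,s}(f\otimes e_a)\le C|f|^2_{\gamma,s}$, where $C$ depends only on $\gamma,s,R,\bar m$.*

*Proof.* Put $K\varphi=|g|^{\gamma/2}(\rho^{-1}\varphi)\otimes e_a$. Since $\gamma>-3$,

$$\int|g|^\gamma(1+|v_*|)^4|e_a(v_*)|^2\mathcal M_*(v_*)\,dv_*\le C\rho(v)^2,$$

so $K$ is bounded on $L^2$.

The operator $J$ commutes with $|g|$. Substituting $g=v-v_*$, we see that $J$ maps $f\otimes(Pe_a)$, where $P$ is a polynomial, to a sum of terms $(Zf)\otimes(\tilde Pe_a)$ with $\deg\tilde P\le\deg P+1$. Moreover, $\rho Z\rho^{-1}-Z$ is a function that is bounded together with its images under $\partial_i$ and $\Omega_i$. Thus (2.1) gives $\|(1+\Lambda)K\varphi\|\le C\|A\varphi\|$. Interpolation yields $\|(1+\Lambda)^{s/2}K\varphi\|\le C\|A^{s/2}\varphi\|$, which implies the claim. ∎

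### 2.2. Well-Posedness

We decompose $f=a+mb\cdot v+c(m|v|^2-3)+f^\perp$, with $f^\perp$ orthogonal to $1,v,|v|^2$. For a function $h$ of the second species, the coefficients are denoted by $a_*,b_*,c_*$.

**LEMMA 2.2.** *Let $|\gamma|<3$ and $0\le s\le1$. If $|f|_{\gamma,s}$ and $|h|_{\gamma,s}$ are finite, then*

$$|f^\perp|_{\gamma,s}^2+|h^\perp|^2_{\gamma,s}+|b-b_*|^2+|c-c_*|^2\le C\,\mathcal E^{\gamma,s}(f\oplus h),$$

*where $C$ depends only on $\gamma,s,\bar m$.*

*Proof.* We may assume that $f,h$ are real. The Cauchy–Schwarz inequality gives

$$|\mathcal E^{0,1}(F,\tilde F)|^2\le\mathcal E^{\gamma,s}(F)\,\mathcal E^{-\gamma,2-s}(\tilde F). \tag{2.2}$$

Set $s'=0$ if $s>0$, and $s'=-1$ if $s=0$. We first prove that

$$|f|_{\gamma,s}\le C\left[\mathcal E^{\gamma,s}(f\oplus h)^{1/2}+|f|_{\gamma,s'}+|h|_{\gamma,s'}\right]. \tag{2.3}$$

By Lemma 2.1 and density, we may assume that $\varphi=\rho f$ is a polynomial. Integration in $v_*$ shows that

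$$\mathcal E^{0,1}(f\otimes1,\tilde f\otimes1)=\langle f,A_0\tilde f\rangle,\qquad A_0=c_1^2\left(\frac{2m}{m_*}\mathcal L-\Omega\cdot\Omega\right).$$

The operator $1+A_0$ commutes with $A$ and is comparable to it. Choose $\tilde\varphi=(1+A_0)^{-1}A^s\varphi$ and $\tilde f=\rho\tilde\varphi$, so that $|\tilde f|_{-\gamma,2-s}\le C|f|_{\gamma,s}$. Then

$$\langle f,A_0\tilde f\rangle=|f|^2_{\gamma,s}+\langle\varphi,(\rho^{-1}A_0\rho-A_0-1)\tilde\varphi\rangle .$$

The operator in parentheses has order one and bounded coefficients. The last term is thus bounded by $C\|\varphi\|\,\|A^{s-1/2}\varphi\|\le C|f|_{\gamma,s}|f|_{\gamma,s'}$.

Next, $\Lambda(\tilde f\otimes1)$ is quadratic in $v_*$. Hence $\mathcal E^{0,1}(1\otimes h,\tilde f\otimes1)$ involves only finitely many moments of $h$ and $\tilde f$, and it is bounded by $C|h|_{\gamma,s'}|f|_{\gamma,s}$. Applying (2.2) to $F=f\oplus h$ and $\tilde F=\tilde f\otimes1$, and Lemma 2.1 to $\tilde F$, we obtain (2.3). The same bound holds for $h$.

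Assume now that the lemma is false. After subtracting collisional invariants, we find sequences with $a=a_*=c=0$, $b=0$, $|f|_{\gamma,s}^2+|h|_{\gamma,s}^2=1$, and $\mathcal E^{\gamma,s}(f\oplus h)\to0$. We may assume that the masses converge and that, in the variables $\sqrt m\,v$ and $\sqrt{m_*}\,v_*$, the functions converge weakly. Since $A^{-1}$ is compact, (2.3) shows that the limit $(f,h)$ is nonzero.

By (2.2), $f\oplus h$ is orthogonal to $\Lambda(\tilde f\oplus\tilde h)$ for all polynomials $\tilde f,\tilde h$. A rotation of $g$ is an orthogonal map of the reduced variables, so $\Lambda$ preserves the total Hermite degree. Taking for $\tilde f,\tilde h$ the Hermite components of $f,h$ of a given degree, we get

$$(v-v_*)\wedge\left[m^{-1}\nabla\tilde f(v)-m_*^{-1}\nabla\tilde h(v_*)\right]=0 .$$

Letting $v_*\to v$ shows that the two vector fields coincide and that their derivative is a multiple of the identity. They are therefore of the form $b+2cv$. Thus $(f,h)$ is a collisional invariant, and it vanishes by the normalization. This is a contradiction. ∎

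Let $H$ be the Hilbert space with norm $\|f\|_H^2=\sum_kX_k\sum_i|f_k|^2_{\gamma_i,s_i}$. Define

$$\Pi(f,h)=\sum_\phi\langle f,\phi\rangle\langle h,\phi\rangle,$$

where $\phi$ runs over the basis of $\mathcal N$ formed by $(X_k^{-1/2}\delta_{kl})_l$ for $k\le n$, $(m_lv_j)_l$ for $j\le3$, and $(m_l|v|^2-3)_l$.

**PROPOSITION 2.3.** *Under (H), $(Q+\Pi)(f)$ is equivalent to $\|f\|_H^2$ with uniform constants. The problem (1.3) has a unique solution in $H$, and its components are $Y(v)$ times radial functions.*

*Proof.* The upper bound follows from Lemma 2.1. Summing Lemma 2.2 with the weights $X_kX_l$, we see that $Q(f)$ controls $\|f^\perp\|_H^2$ and the variances of $b_k$ and $c_k$ under the probability $X$. The remaining quantities are controlled by

$$\Pi(f)=\sum_kX_k|a_k|^2+\Big|\sum_kX_km_kb_k\Big|^2+36\Big|\sum_kX_kc_k\Big|^2 .$$

We may thus solve $(Q+\Pi)(f,\cdot)=\langle\psi,\cdot\rangle$. Testing with elements of $\mathcal N$ gives $f\perp\mathcal N$, and hence (1.3). The last assertion follows from rotational invariance. ∎

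## 3. CONVERGENCE OF THE SONINE APPROXIMATIONS

### 3.1. Convergence Rates

**THEOREM 3.1.** *Assume (H). There are uniform constants $C,c>0$ such that, for every right member and every $N\ge1$,*

$$0\le\mu-\mu_N\le Ce^{-c\sqrt N}\mu .$$

We next consider the cutoff kernels

$$B_{kl}=|g|^\gamma b_{kl}(\chi),\qquad 0<\gamma\le1,\qquad b_{kl}\text{ bounded},\qquad \int b_{kl}\,d\sigma>0. \tag{3.1}$$

They satisfy (H) with the single pair $(\gamma,0)$, since $\int b_{kl}(1-P_\ell)\,d\sigma$ is positive and tends to $\int b_{kl}\,d\sigma$. The collision frequencies are the entire functions

$$\nu_k(v)=\sum_lX_l\int B_{kl}\mathcal M_l(v_*)\,d\sigma\,dv_*=\sum_lX_l\,\nu_{kl}\;{}_1F_1\!\left(-\tfrac\gamma2;\tfrac32;-\tfrac12m_l\,v\cdot v\right),$$

with constants $\nu_{kl}>0$. For real $y$, the value $\nu_k(iy)$ decreases strictly to $-\infty$ with $|y|$. It therefore vanishes at a unique radius $|y|=w_k$.

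**THEOREM 3.2.** *Assume (3.1), and let $w=\min_kw_k$ and $m_-=\min_km_k$. Then, for every right member,*

$$\limsup_{N\to\infty}N^{-1/2}\log(\mu-\mu_N)\le-2w\sqrt{2m_-}.$$

For hard spheres, $\gamma=1$ and each $b_{kl}$ is constant. We then set $\Phi(x)={}_1F_1(-\frac12;\frac32;x)$ and define $\tau>0$ by $\Phi(\tau^2)=0$, that is,

$$\sum_{j\ge1}\frac{\tau^{2j}}{(4j^2-1)\,j!}=1,\qquad 4\tau=6.0079\ldots .$$

Since $w\ge\tau\sqrt{2/m_+}$, where $m_+=\max_km_k$, the bound in Theorem 3.2 is at most $-4\tau\sqrt{m_-/m_+}$ for every hard-sphere mixture.

We also consider the *tracer problem*, which describes a species of mass $m$ in vanishing concentration in a gas of mass $m_*$. It is defined by $Q(f,h)=\mathcal E(f\otimes1,h\otimes1)$, $\mathcal N=\mathbb R1$, and $\psi=v_1$. The case $m=m_*$ is self-diffusion.

**THEOREM 3.3.** *For the viscosity and the thermal conductivity of a simple hard-sphere gas,*

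$$\lim_{N\to\infty}N^{-1/2}\log(\mu-\mu_N)=-4\tau .$$

*For the hard-sphere tracer problem with any masses, this limit exists and equals $-4\tau\sqrt{m/m_*}$.*

We prove these theorems in turn in the next three sections.

### 3.2. Complex Galilean Transformations

For $\theta=(u,y)\in\mathbb C^3\times\mathbb C^3$, put $z=iy-u/2$ and

$$(U_\theta f)_k(v)=e^{m_kz\cdot v}f_k(v+u),\qquad (\tilde U_\theta f)_k(v)=e^{-m_kz\cdot v}\,\frac{\mathcal M_k(v+u)}{\mathcal M_k(v)}\,f_k(v+u).$$

For complex $\theta$, these operators are applied only to polynomials. For real $\theta$, they are multiples of unitary operators on each component, and $\langle U_\theta f,\tilde U_\theta h\rangle=\langle f,h\rangle$.

For real $\theta$ they are also isomorphisms of $H$. Indeed, conjugation by them changes $\partial_i$ and $\Omega_i$ by combinations of $1,v_j,\partial_j$. Moreover, $\rho(v)/\rho(v+u)$ is bounded together with its images under $\partial_i$ and $\Omega_i$. This gives boundedness for $s=0$ and $s=1$, and we interpolate.

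Let $e=U_\theta1$ and $\tilde e=\tilde U_\theta1$, whose components are exponentials. Define

$$Q_\theta(f,h)=\sum_{k,l}X_kX_l\,\mathcal E_{kl}(f_k\otimes e_l+e_k\otimes f_l,\;h_k\otimes\tilde e_l),\qquad \Pi_\theta(f,h)=\sum_\phi\langle f,\tilde U_\theta\phi\rangle\langle h,U_\theta\phi\rangle .$$

Let $\mathcal A_\theta:H\to H'$ be the operator of the form $Q_\theta+\Pi_\theta$.

**LEMMA 3.4.** *The family $\mathcal A_\theta$ is entire, and it is bounded by a uniform constant for $|\theta|\le1$. For real $\theta$,*

$$(Q_\theta+\Pi_\theta)(U_\theta f,\tilde U_\theta h)=(Q+\Pi)(f,h). \tag{3.2}$$

*For complex $\theta$ and real $\theta'$, $\mathcal A_{\theta+\theta'}$ is invertible if and only if $\mathcal A_\theta$ is.*

*Proof.* Lemma 2.1 gives the bounds. The family is locally bounded and weakly holomorphic, and hence entire.

For real $\theta$, the two-particle operators $U_\theta\otimes U_\theta$ and $\tilde U_\theta\otimes\tilde U_\theta$ translate $V$ and multiply by functions of $V$. They leave $g$ unchanged. The product of their multipliers with $\mathcal M_k\mathcal M_l$ is the translate of $\mathcal M_k\mathcal M_l$. Thus (1.2) is invariant under this pair of operators, which proves (3.2).

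Finally, $U_{\theta+\theta'}=SU_{\theta'}U_\theta$ and $\tilde U_{\theta+\theta'}=S^{-1}\tilde U_{\theta'}\tilde U_\theta$, where $S$ multiplies the $k$th component by $e^{-m_kz\cdot u'}$. Consequently

$$(Q_{\theta+\theta'}+\Pi_{\theta+\theta'})(SU_{\theta'}f,\,S^{-1}\tilde U_{\theta'}h)=(Q_\theta+\Pi_\theta)(f,h)$$

for real $\theta$, and for all $\theta$ by analytic continuation. ∎

The next lemma is a variant of Hille's theorem on Hermite series in a strip [12]. We denote by $f^{[p]}$ the Hermite component of degree $p$ of the solution of (1.3).

**LEMMA 3.5.** *Assume that $\|\mathcal A_\theta^{-1}\|\le K$ for all $\theta=(u,-iu/2)$ with $u\in\mathbb C^3$, $|u|\le r$. Then*

$$\|f^{[p]}\|\le C(1+p)^2e^{-r\sqrt{m_-p}}\,\|\psi\|,\qquad \mu-\mu_N\le CN^9e^{-2r\sqrt{2m_-N}}\,\mu,$$

*where $C$ depends only on $K$, $r$, and uniform constants.*

*Proof.* Since $|\gamma_i|<3$ and $s_i\le1$, every $h\in H$ satisfies

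$$\|h^{[p]}\|\le C(1+p)\|h\|_H,\qquad \|h^{[p]}\|_H\le C(1+p)^2\|h^{[p]}\|. \tag{3.3}$$

Let $f(\theta)=\mathcal A_\theta^{-1}U_\theta\psi$. By (3.2), $f(\theta)=U_\theta f$ for real $\theta$. For every polynomial $h$, the identity $\langle f(\theta),h\rangle=\langle f,\tilde U_\theta^{-1}h\rangle$ therefore holds in a complex neighborhood of $0$.

At $\theta=(u,-iu/2)$ we have $z=0$, and the right-hand side is $\sum_kX_k\int f_k(v)(h_k\mathcal M_k)(v-u)\,dv$. Hence the Taylor term of degree $j$ of $u\mapsto f(u,-iu/2)$ is $(u\cdot\nabla)^jf/j!$. Cauchy's inequality and (3.3) give, for $|u|=1$,

$$\|(u\cdot\nabla)^jf^{[p]}\|\le C(1+p)\,j!\,r^{-j}\|\psi\| .$$

The mean of the squared left-hand side over the unit sphere of $\mathbb C^3$ is

$$\binom{j+2}{2}^{-1}\|\nabla^jf^{[p]}\|^2\ \ge\ \binom{j+2}2^{-1}m_-^j\,\frac{p!}{(p-j)!}\,\|f^{[p]}\|^2 .$$

For large $p$, choose $j=\lfloor r\sqrt{m_-p}\rfloor$. Then $j!^2\le e^2j(j/e)^{2j}$, $j^{2j}\le(r^2m_-p)^j$, and $p^j(p-j)!/p!\le C$. This proves the first estimate for large $p$. For bounded $p$ it follows from (3.3).

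By (3.3), the Hermite series of $f$ now converges in $H$. Its partial sum over $p<2N+d$ belongs to $\mathcal V_N$. The second estimate follows from (1.4) and from $\mu\ge\|\psi\|^4/Q(\psi)\ge c\|\psi\|^2$. ∎

*Proof of Theorem 3.1.* By Proposition 2.3, $\|\mathcal A_0^{-1}\|$ is bounded by a uniform constant. By Lemma 3.4 and Cauchy's inequality, $\|\mathcal A_\theta-\mathcal A_0\|\le C|\theta|$ for $|\theta|\le\frac12$, with $C$ uniform. A Neumann series shows that Lemma 3.5 applies with uniform $K$ and $r$. ∎

### 3.3. Zeros of the Collision Frequency

*Proof of Theorem 3.2.* For the kernels (3.1), $H$ is the weighted space $L^2((1+|v|)^\gamma\mathcal M_k)$, and $\mathcal E_{kl}(F,\tilde F)=\int(F-F')\tilde F\,d\pi$. Since $e_l\tilde e_l\mathcal M_l=\mathcal M_l(\cdot+u)$, we have

$$Q_\theta(f,h)=\sum_kX_k\int\nu_k(v+u)f_kh_k\mathcal M_k\,dv+\text{terms of the form }\int f(\xi)e(\xi^\circ)\,h(v)\tilde e(v_*)\,d\pi . \tag{3.4}$$

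Here $(\xi,\xi^\circ)$ is $(v_*,v)$, $(v',v_*')$, or $(v_*',v')$, and species indices are omitted.

We first show that the last terms are compact on $H\times H$. For $\theta=0$ this is classical [10, 21]. The measure $\pi$ is invariant under collisions. By the Cauchy–Schwarz inequality, the regions $|v_*|>R_1$ and $|\xi^\circ|>R_1$ therefore contribute forms whose norms tend to zero as $R_1\to\infty$.

Consider next the region $|v_*|,|\xi^\circ|\le R_1$, $|v|>R_2>R_1$. It is empty if $\xi^\circ=v$. Otherwise, for fixed $(v,v_*)$, it confines $\sigma$ to a set of area $O(R_1^2/(R_2-R_1)^2)$. Its contribution is thus also small in norm when $R_2$ is large.

It remains to consider the forms restricted to $|v_*|\le R_1$, $|v|\le R_2$. If $\xi=v_*$, the restricted form is Hilbert–Schmidt. Otherwise, for fixed $g$, the integral over $\sigma$ is $e(V)$ times the convolution of $f$ with a measure having bounded density on a sphere. The Fourier transform of this measure tends to zero at infinity, so the convolution is compact on bounded sets. Dominated convergence in $g$ then gives compactness.

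We now examine the first term of (3.4). From $|x|^\gamma=c_\gamma\int(1-\cos\eta\cdot x)|\eta|^{-3-\gamma}d\eta$ we obtain

$$\nu_k(x)-\nu_k(0)=\int(1-\cos\eta\cdot x)\,d\varpi_k(\eta),$$

where $\varpi_k$ is a positive measure with Gaussian tails. For real $x,x'$, the inequality $\cosh\ge1$ gives

$$\operatorname{Re}\nu_k(x+ix')\ge\nu_k(ix')+\nu_k(x)-\nu_k(0).$$

If $|x'|<w$, the right-hand side is at least $c(1+|x|)^\gamma$ for some $c>0$. Hence, in the tube $|\operatorname{Im}u|<w$, the operator $\mathcal A_\theta$ is the sum of a holomorphic invertible family and a holomorphic compact family.

Let $\theta_1+i\theta_2$ lie in this tube, with $\theta_1,\theta_2$ real. Consider $\zeta\mapsto\mathcal A_{\zeta\theta_2}$ on a strip $|\operatorname{Im}\zeta|<1+\delta$. It is invertible at $\zeta=0$. By the analytic Fredholm theorem [22, Theorem VI.14], it is invertible outside a discrete set. By Lemma 3.4 this set is invariant under real translations, so it is empty. Thus $\mathcal A_{i\theta_2}$ is invertible, and so is $\mathcal A_{\theta_1+i\theta_2}$. Lemma 3.5 now applies for every $r<w$. ∎

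The same proof applies to the tracer problem, with $Q_\theta(f,h)=\mathcal E(f\otimes e_*,h\otimes\tilde e_*)$ and $\Pi(f,h)=\langle f,1\rangle\langle h,1\rangle$. Coercivity is Lemma 2.2 with $h=0$. For hard spheres, $w=\tau\sqrt{2/m_*}$ and $m_-$ is replaced by $m$. This proves the upper bounds in Theorem 3.3.

### 3.4. Stieltjes Matrices

We now consider the three problems of Theorem 3.3. We choose units such that $m=1$ and put $\kappa=m/m_*$, with $\kappa=1$ for the simple gas. Let $\xi_p=Y(v)L_p^{(d+1/2)}(|v|^2/2)$ and $G_{pq}=Q(\xi_p,\xi_q)$. These entries have polynomial growth by (3.3). We set $p_0=1$ for the conductivity, where row and column $0$ vanish, and $p_0=0$ otherwise. In each case we may take $\psi=\xi_{p_0}$.

In this section $s,t$ are generating variables, and

$$r=st,\quad D=1-r,\quad W=(1-s)(1-t)+\kappa D,\quad \varrho=\frac{\kappa-1}{\kappa+1},\quad E=1-\varrho^2r .$$

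Generating functions for hard-sphere brackets go back to [19, 16]; see also [13]. We derive the forms that we need.

**LEMMA 3.6.** *Up to a positive factor, $\Gamma(s,t)=\sum G_{pq}s^pt^q$ is given by*

$$\begin{aligned}
\text{viscosity:}\quad&\frac{4(3+2r+r^2)}{D^3}\,\frac{W^{1/2}}D-\frac{8r}{D^3}W^{-1/2}-\frac{r^2}{D^2}W^{-3/2},\\
\text{conductivity:}\quad&\frac{4r}{D^2}\,\frac{W^{1/2}}D-\frac{r^2}{D^2}W^{-1/2},\\
\text{tracer:}\quad&\Big(\frac4{D^2}-\frac2{DE}-\frac{2\varrho}{E^2}\Big)\frac{W^{1/2}}D-\frac\kappa D\Big(\frac1D-\frac1E\Big)W^{-1/2}.
\end{aligned}$$

*Moreover, $G_{pq}<0$ whenever $p\ne q$ and $p,q\ge p_0$.*

*Proof.* Let $\varphi_{s,a}\mathcal M$ be the Gaussian density with mean $a$ and variance $1-s$, continued analytically in $a$. If $a\cdot a=0$, then

$$\varphi_{s,a}=\sum_{j,p\ge0}\frac{(a\cdot v)^j}{j!}\,s^pL_p^{(j+1/2)}(|v|^2/2).$$

Take $a\cdot a=b\cdot b=0$ and $\zeta=a\cdot b$. By rotational invariance, $\Gamma$ is a positive multiple of the coefficient of $\zeta^d$ in $Q(\varphi_{s,a},\varphi_{t,b})$.

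Let $I_0,I_1,I_2$ be $\sqrt{\pi/8}$ times the Maxwellian average of $|g|\varphi_{s,a}(\xi)\varphi_{t,b}(v)$, for $\xi=v,v_*,v'$ respectively, with $\sigma$ uniformly distributed. Then $Q$ is proportional to $I_0+I_1-2I_2$ for the simple gas and to $I_0-I_2$ for the tracer.

The product $\varphi_{s,a}\varphi_{t,b}\mathcal M$ is a Gaussian with mass $D^{-3/2}e^{\zeta/D}$, variance $(1-s)(1-t)/D$, and mean $[(1-t)a+(1-s)b]/D$. A Gaussian vector with mean $x$ and variance $\Sigma$ has mean length $(8\Sigma/\pi)^{1/2}\Phi(-x\cdot x/2\Sigma)$. Therefore

$$I_0=\frac{W^{1/2}}{D^{2}}\,e^{\zeta/D}\,\Phi\Big(\frac{\kappa\zeta}W-\frac\zeta D\Big),\qquad I_1=W^{1/2}\Phi\Big(\frac\zeta W\Big)\quad(\kappa=1).$$

In $I_2$, we replace the average of $|g|\,d\sigma$ by twice the average of $|g\cdot\omega|\,d\omega$ over the unit sphere. The collision then changes only the component $x=v\cdot\omega$, into $x'=x-2h/(1+\kappa)$, where $h=g\cdot\omega$. Put $a_\omega=a\cdot\omega$ and $b_\omega=b\cdot\omega$. Integration over the other components gives

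$$I_2=\frac{e^{\zeta/D}}D\ \operatorname{mean}_\omega\Big[\exp\Big(\frac{ta_\omega^2+sb_\omega^2-2a_\omega b_\omega}{2D}\Big)\,\mathcal J\Big].$$

Here $\mathcal J$ is $\sqrt{\pi/2}$ times the one-dimensional Maxwellian average of $|h|\varphi_{s,a_\omega}(x')\varphi_{t,b_\omega}(x)$. The mean of $a_\omega^ib_\omega^j$ vanishes for $i\ne j$, and it equals $\zeta/3$ for $i=j=1$ and $2\zeta^2/15$ for $i=j=2$.

If $\kappa=1$, then $x'=v_*\cdot\omega$, and $\mathcal J=W^{1/2}\,{}_1F_1(-\frac12;\frac12;-(a_\omega-b_\omega)^2/2W)$.

For general $\kappa$, $(x,x')$ is a standard Gaussian pair with correlation $\varrho$. After weighting by $\varphi_{s,0}(x')\varphi_{t,0}(x)$, it has mass $E^{-1/2}$, and

$$\operatorname{Var}h=\frac WE,\qquad \operatorname{Cov}(x,x')=\frac{\varrho(1-s)(1-t)}E,$$

$$\operatorname{Cov}(x,h)=\frac{(1-t)(1+\varrho s)}E,\qquad \operatorname{Cov}(x',h)=-\frac{(1-s)(1+\varrho t)}E .$$

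For centered Gaussian variables, the mean of $|h|xx'$ is the mean of $|h|$ times $\operatorname{Cov}(x,x')+\operatorname{Cov}(x,h)\operatorname{Cov}(x',h)/\operatorname{Var}h$. Also $(1+\varrho s)(1+\varrho t)=\kappa E-\varrho W$. Thus the constant term of $\mathcal J$ is $W^{1/2}/E$, and its coefficient of $a_\omega b_\omega$ is $(W^{1/2}/E)(2\varrho/E-\kappa/W)$.

Expanding in $\zeta$, we obtain

$$\begin{aligned}
3[\zeta]I_0&=4W^{1/2}D^{-3}-\kappa W^{-1/2}D^{-2},\\
3[\zeta]I_2&=W^{1/2}\big(2D^{-2}E^{-1}+2\varrho D^{-1}E^{-2}\big)-\kappa W^{-1/2}D^{-1}E^{-1},
\end{aligned}\tag{3.5}$$

and, for $\kappa=1$,

$$\begin{aligned}
3[\zeta]I_1&=-W^{-1/2},\qquad 30[\zeta^2]I_1=-W^{-3/2},\\
30[\zeta^2]I_0&=24W^{1/2}D^{-4}-8W^{-1/2}D^{-3}-W^{-3/2}D^{-2},\\
30[\zeta^2]I_2&=W^{1/2}(8D^{-3}-2D^{-2})-4W^{-1/2}D^{-2}-W^{-3/2}D^{-1}.
\end{aligned}\tag{3.6}$$

The three formulas follow.

To determine the signs, write $W=(1+\kappa)[(1-cs)(1-ct)-\kappa^2c^2st]$ with $c=1/(1+\kappa)$. This shows that all Taylor coefficients of negative powers of $W$ are positive. Since $\partial_\kappa(W^{1/2}/D)=\frac12W^{-1/2}$, the coefficients of $W^{1/2}/D$ increase strictly with $\kappa$. As $\kappa\to\infty$, $W^{1/2}/D=\kappa^{1/2}D^{-1/2}+O(\kappa^{-1/2})$, so its off-diagonal coefficients tend to zero. They are therefore negative.

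In each of the three formulas, the multiplier of $W^{1/2}/D$ is a series in $r=st$ with nonnegative coefficients, and its coefficient of $r^{p_0}$ is positive. For the tracer, this holds because $|\varrho|<1$ and $D^{-2}$ dominates $(DE)^{-1}$ and $E^{-2}$ coefficientwise. The subtracted terms have nonnegative coefficients. Hence $G_{pq}<0$ for $p\ne q$. ∎

**LEMMA 3.7.** *Let $\tau'>\tau\sqrt\kappa$ and $u_p=e^{-2\tau'\sqrt p}$. Then $\sum_qG_{pq}u_q<0$ for all large $p$.*

*Proof.* Put $t=e^{-\tau'/\sqrt p}$. By concavity of the square root, $u_q\ge u_pt^{q-p}$, with equality at $q=p$. Lemma 3.6 then gives

$$u_p^{-1}\sum_qG_{pq}u_q\le\sum_qG_{pq}t^{q-p}=[r^p]\,\Gamma(r/t,t).$$

For $s=r/t$ we have $W=\kappa_t(D-\delta)$, where $\kappa_t=\kappa+(1-t)/t$ and $\delta=(1-t)^2/(t\kappa_t)$. As $p\to\infty$, $\kappa_t\to\kappa$ and $p\delta\to x:=\tau'^2/\kappa>\tau^2$. For exponents $a,b$ with $k=b-a>0$, the binomial theorem gives

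$$[r^q]\,W^aD^{-b}=\kappa_t^a\,\frac{(k)_q}{q!}\;{}_2F_1(-a,q+k;k;\delta).$$

The hypergeometric factor is bounded for $q\le p$. For $q=p$ it tends to ${}_1F_1(-a;k;x)$, by dominated convergence.

In (3.5) and (3.6), the terms of $I_0$ have $k=d+\frac32$. All other terms have $\frac12\le k\le d+\frac12$, and the powers of $E^{-1}$ have summable coefficients. These other terms therefore contribute $O(p^{d-1/2})$. Comparison of Taylor coefficients shows that

$$\begin{aligned}
4\,{}_1F_1(-\tfrac12;\tfrac52;x)-{}_1F_1(\tfrac12;\tfrac52;x)&=3\Phi(x),\\
24\,{}_1F_1(-\tfrac12;\tfrac72;x)-8\,{}_1F_1(\tfrac12;\tfrac72;x)-{}_1F_1(\tfrac32;\tfrac72;x)&=15\Phi(x).
\end{aligned}$$

Thus $[r^p]\Gamma(r/t,t)=Cp^{d+1/2}[\Phi(x)+o(1)]$ with $C>0$, and $\Phi(x)<0$. ∎

*Proof of Theorem 3.3.* Only the lower bounds remain. We use rapidly decreasing real sequences indexed by $p\ge p_0$, on which $G$ is positive definite.

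If $(Gx)_p\ge0$ whenever $x_p<0$, then $x\ge0$. Indeed, writing $x=x^+-x^-$ and using Lemma 3.6, we have

$$0\le x^-\cdot Gx\le-x^-\cdot Gx^-,$$

so that $x^-=0$.

Write $f=\sum_{p\ge p_0}a_p\xi_p$. The sequence $a$ decreases rapidly by Lemma 3.5, and $Ga\ge0$ because $\psi=\xi_{p_0}$. Hence $a\ge0$. If some $a_p$ vanished, then $(Ga)_p$ would be negative, since $a\neq0$. Thus all the $a_p$ are positive.

Take $u$ as in Lemma 3.7, with $(Gu)_p<0$ for $p\ge p_1$. Choose $\varepsilon>0$ such that $a_p\ge\varepsilon u_p$ for $p<p_1$. The maximum principle applied to $a-\varepsilon u$ gives $a\ge\varepsilon u$.

Finally, $Q$ dominates the $L^2$ norm on $\mathcal N^\perp$, and the norms $\|\xi_N\|$ are bounded below. By (1.4),

$$\mu-\mu_N\ge c\,a_N^2\ge c\,\varepsilon^2e^{-4\tau'\sqrt N}.$$

Letting $\tau'$ decrease to $\tau\sqrt\kappa$ completes the proof. ∎

**REMARK 3.8.** We do not prove equality in Theorem 3.2 for general mixtures, where the matrices need not have the Stieltjes sign pattern. The constants in Theorem 3.1 are not explicit. Polyatomic gases, and hence the volume viscosity, are not covered.

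## 4. APPLICATION TO MULTICOMPONENT TRANSPORT

### 4.1. Intermolecular Potentials

For classical scattering with impact parameter $b$ and deflection angle $\chi(b)$,

$$\lambda_\ell=2\pi|g|\int_0^\infty[1-P_\ell(\cos\chi(b))]\,b\,db .$$

**PROPOSITION 4.1.** *Assumption (H) holds in the following two cases.*

*(i) All pairs interact through repulsive potentials $a_{kl}r^{-q}$ with a common $q>1$. Then $(\gamma,s)=(1-4/q,\,1/q)$.*

*(ii) All pairs interact through Lennard-Jones potentials $a_{kl}r^{-12}-a'_{kl}r^{-6}$. Then there are two pairs of exponents, $(\frac23,\frac1{12})$ and $(\frac13,\frac16)$.*

*The constant $C_0$ depends only on $q$, on $\bar m$, and on positive upper and lower bounds for the coefficients of the potentials.*

*Proof.* We treat (ii); case (i) is the same with one term. Let $\epsilon\asymp|g|^2$ be the relative kinetic energy. Put $\eta_1=a_{kl}b^{-12}/\epsilon$, $\eta_2=a'_{kl}b^{-6}/\epsilon$, and $\eta=\eta_1+\eta_2$. The deflection is

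$$\chi=\pi-2\int_0^{x_0}(1-x^2-\eta_1x^{12}+\eta_2x^6)^{-1/2}dx,$$

where $x_0$ is the first positive zero of the radicand. For small $\eta$, this zero is simple and close to $1$. The substitution $x=x_0t$ gives

$$\chi=j_{12}\eta_1-j_6\eta_2+O(\eta^2),\qquad j_q=\int_0^1\frac{1-t^q}{(1-t^2)^{3/2}}\,dt>0 .$$

We also have $1-P_\ell(\cos\chi)\le\min(2,\ell^2\chi^2)$, and $1-P_\ell(\cos\chi)\ge c\ell^2\chi^2$ when $\ell|\chi|\le1$.

Fix a small $\delta>0$ and define $b_0$ by $\eta(b_0)=\delta/\ell$. Then $b_0^2\asymp(\ell/\epsilon)^{1/6}+(\ell/\epsilon)^{1/3}$. For $b\ge b_0$ we have $\ell|\chi|\le C(b_0/b)^6$, so that $\lambda_\ell\le C|g|b_0^2$.

Conversely, remove from $[b_0,4b_0]$ the interval on which $j_{12}\eta_1/(j_6\eta_2)\in[\frac12,2]$. The ratio of its endpoints is $4^{1/6}$. On the remaining set $\ell|\chi|\asymp\delta$, so that $\lambda_\ell\ge c|g|b_0^2$. Hence $\lambda_\ell\asymp|g|^{2/3}\ell^{1/6}+|g|^{1/3}\ell^{1/3}$. ∎

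### 4.2. Projected Iterative Algorithms

Let $M$ be the matrix on $\mathcal V_N$ of the form $\sum_{k,l}X_kX_l\,\mathcal E_{kl}(f_k\otimes1,h_k\otimes1)$. It is block diagonal, with one block of size $N$ per species. Let $T=I-M^{-1}G$, and let $P$ be the projector onto $\mathscr C$ along the nullspace $N(G)$. Following [9], we define

$$Z_i=\sum_{j=0}^i(PT)^jPM^{-1}P^t,\qquad \mu_{N,i}=\beta\cdot Z_i\beta .$$

**THEOREM 4.2.** *Assume (H). Each $Z_i$ is symmetric positive semidefinite with range $\mathscr C$. There are uniform constants $C,c>0$ and $\vartheta<1$ such that, for all right members, all $N\ge1$, and all $i\ge0$,*

$$|\mu-\mu_{N,i}|\le\left(Ce^{-c\sqrt N}+\vartheta^{\,i+1}\right)\mu .$$

*Moreover, $\mu_{N,i}\le\mu$ when $i$ is odd.*

*Proof.* We identify $f\in\mathcal V_N$ with its coordinates. By Lemma 2.1, $f\cdot Mf\le C\|f\|_H^2$. For $f\in\mathcal V_N$, the coefficients $a_k,c_k$ of Section 2.2 vanish. The parallelogram identity and Lemma 2.2 give

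$$f\cdot(2M-G)f=\tfrac12\sum_{k,l}X_kX_l\,\mathcal E_{kl}(f_k\oplus(-f_l))\ge c\|f^\perp\|_H^2+c\sum_{k,l}X_kX_l|b_k+b_l|^2 .$$

The last sum is at least $2\sum_kX_k|b_k|^2$. Hence $M$ is positive definite and $2M-G\ge c'M$.

On the other hand, Proposition 2.3 gives $f\cdot Gf\ge c'\min_{f_0\in N(G)}(f-f_0)\cdot M(f-f_0)$. The nonzero eigenvalues of $M^{-1}G$ thus lie in $[c',2-c']$, where $c'\in(0,1)$ is uniform. We set $\vartheta=1-c'$.

Since $T$ is the identity on $N(G)$, we have $PTP=PT$ [9, Theorem 3.3]. Therefore $Z_i=P(\sum_{j\le i}T^jM^{-1})P^t$. The middle factor is symmetric positive definite, which proves the first assertion.

Let $x_\lambda$ be an $M$-orthonormal basis of eigenvectors of $M^{-1}G$. Since $\beta\perp N(G)$, we have $P^t\beta=\beta$ and

$$\mu_{N,i}=\sum_{\lambda\ne0}\frac{1-(1-\lambda)^{i+1}}\lambda\,(x_\lambda\cdot\beta)^2,\qquad \mu_N=\sum_{\lambda\ne0}\frac{(x_\lambda\cdot\beta)^2}\lambda .$$

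Thus $|\mu_N-\mu_{N,i}|\le\vartheta^{i+1}\mu_N$, and $\mu_{N,i}\le\mu_N$ for odd $i$. Theorem 3.1 completes the proof. ∎

**REMARK 4.3.** The estimate holds for all right members simultaneously. It is therefore a relative bound, in the sense of quadratic forms, on the whole matrix of diffusion, thermal diffusion, and conduction coefficients. It does not deteriorate when mole fractions tend to zero.

**REMARK 4.4.** A relative accuracy $\varepsilon$ is reached with $N=O(\log^2\varepsilon^{-1})$ polynomials and $i=O(\log\varepsilon^{-1})$ iterations. Once $G$ and $M$ are assembled, this requires $O(n^2\log^6\varepsilon^{-1})$ exact arithmetic operations per right member. By Theorem 3.3, the order $\log^2\varepsilon^{-1}$ for $N$ is necessary already for a simple hard-sphere gas.

### 4.3. Numerical Illustration

For the viscosity of a simple hard-sphere gas, Lemma 3.6 gives the classical entries [6]

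$$\frac{(G_{pq})_{p,q\le2}}{G_{00}}=\begin{pmatrix}1&-1/4&-1/32\\-1/4&205/48&-163/128\\-1/32&-163/128&11889/1024\end{pmatrix}.$$

Table 1 compares the resulting approximations with the limit $\mu/\mu_1=1.016034$ from [20, 17]. The error decreases by a factor of about one hundred, while its product with $e^{4\tau\sqrt N}$ changes little. The exponent of Theorem 3.3 is thus already visible at the orders used in flow computations.

**TABLE 1.** Sonine approximations of the hard-sphere viscosity

| $N$ | $\mu_N/\mu_1$ | $(\mu-\mu_N)/\mu_1$ | $e^{4\tau\sqrt N}(\mu-\mu_N)/\mu_1$ |
|---|---|---|---|
| 1 | 1.000000 | $1.60\times10^{-2}$ | 6.5 |
| 2 | 1.014851 | $1.18\times10^{-3}$ | 5.8 |
| 3 | 1.015879 | $1.55\times10^{-4}$ | 5.1 |
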